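\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\surf}{surf}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Depth for Approximating Convex Bodies\\ by Nested Barycentric Coordinate Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nested barycentric coordinate system is a feature map built by repeatedly splitting simplices.
Gottlieb, Kaufman, Kontorovich, Nivasch and Pele proved that after $2^{O(d)}\ln^2(1/\eps)$ stages
of splitting at barycenters, a linear classifier on these features can approximate any
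$d$-dimensional convex body to within $\eps$. We show that
$(d^2/2+O(d))\ln(1/\eps)+O(d^2\ln d)$ stages are necessary and sufficient.
Our construction also reduces the number of features from quasi-polynomial to polynomial in
$1/\eps$, and the degree of this polynomial is optimal up to a factor that tends to $2$ as $d$ grows.
One feature map serves all convex bodies, while the lower bounds hold even for maps tailored to
a single intersection of two halfspaces.
\end{abstract}

\section{Introduction}

An explicit feature map lets a linear classifier express non-linear decision boundaries. It has two
costs: (1) the time needed to embed a point, and (2) the number of features. In the nested
barycentric coordinate system (NBCS) of \citet{GKKNP20}, a simplex is split recursively into smaller
ones, and a point is represented by its barycentric coordinates in the smallest simplex containing it.
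Here the first cost is governed by the \emph{depth} of the recursion, and the second by its
\emph{size}, the number of split points.

The main theorem on the expressiveness of this map \citep[Theorem 2]{GKKNP20} concerns systems that
always split at barycenters. It states that every convex body can be enclosed in a decision region
whose excess has relative volume below $\eps$, and which contains no ball of radius $\eps$ centered
outside the body. Its proof uses depth $2^{O(d)}\ln^2(1/\eps)$. The resulting size bound is not
polynomial in $1/\eps$, even in the plane.

\paragraph{Our contribution.}
We determine the depth needed for this guarantee, including its leading constant for large $d$, and
we determine the exponent of the size up to a constant factor. The bounds are as follows, omitting
additive terms in the depth and factors in the size that depend only on~$d$.

\begin{center}
\begin{tabular}{lcc}
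\toprule
 & Depth & Size\\
\midrule
\citet{GKKNP20} & $2^{O(d)}\ln^2(1/\eps)$ & $(1/\eps)^{2^{O(d)}\ln(1/\eps)}$\\[2pt]
Upper bound (Theorem~\ref{thm:main}) & $(\frac12d^2+6d+7)\ln(1/\eps)$ & $(1/\eps)^{2(d+1)\ln(d+1)}$\\[2pt]
Lower bounds (Theorems~\ref{thm:depth}, \ref{thm:size}) & $(\frac12d^2+\frac12d)\ln(1/\eps)$ & $(1/\eps)^{d\ln d}$\\
\bottomrule
\end{tabular}
\end{center}

Both upper bounds are attained by one system, which is independent of the body. The lower bounds
allow both the weights and the choice of simplices to be split to depend on the body.

The difficulty is that a split never divides an edge, so long simplices persist at every depth.
We therefore track quantities that contract on average (Section~\ref{sec:emb}). Averaging alone leads
to depth about $d^2\ln(1/\eps)$. To reach the optimal constant, we use it to make a simplex thin, and
then move the thin simplex along its axis by replacing vertices in rotation (Section~\ref{sec:approx}).
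The lower bounds come from the neighborhood of the first split point, in which every classifier is
affine along rays (Section~\ref{sec:lower}).

\subsection{Related Work}

\paragraph{Nested barycentric systems.}
The conference and journal versions of the original paper \citep{GKKNP21,GKKNP24} add applications
to regression. The bounds and theorem numbers we quote are those of the arXiv version, and we know of
no later improvement or lower bound. We borrow two ideas from its proof: a simplex that misses the
body can be discarded through the weight of its barycenter, and the excess volume can be divided into
a thin shell, controlled by surface area, and a remainder due to exceptional simplices.

\paragraph{Iterated subdivisions.}
Following a random piece of a subdivision is a classical technique. It has been used to study the
shapes produced by the six-fold barycentric subdivision of a triangle \citep{BBC96,DM11} and by
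related random schemes \citep{Volkov13}. The moment of inertia, the simplest of our potentials, serves
as a Lyapunov function for another point-replacement process in \citet{GVW15}.
\citet{Tinarrage26} inserts barycenters and recomputes the Delaunay triangulation after each round.
He shows that in the Euclidean setting with $d\ge3$, a round multiplies the covering radius by at most
$(d^2-1)/(d^2+1)$. This agrees to first order with the rate found here. However, those triangulations
are not nested, and the argument relies on the Delaunay property, which an NBCS lacks.

\paragraph{Approximating convex bodies.}
In fixed dimension, a convex body of unit diameter is within Hausdorff distance $\eps$ of a polytope
with $O(\eps^{-(d-1)/2})$ facets \citep{Dudley74}. Theorem~\ref{thm:size} shows that splitting at
barycenters requires an exponent that is larger by a factor of order $\ln d$.

\section{The barycentric coordinate system}\label{sec:emb}

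We first recall the embedding and the notion of approximation (Section~\ref{sec:defs}). We then
compute the average effect of one split on the shape of a simplex, and on the error of interpolating
a convex function (Section~\ref{sec:split}). Throughout, $d\ge2$ and $n=d+1$.

\subsection{Cells, weights and decision regions}\label{sec:defs}

All simplices are closed and $d$-dimensional. If $T$ has vertices $v_0,\dots,v_d$, its barycenter is
$b(T)=\frac1n\sum_iv_i$, and its \emph{child} $T^i$ is obtained by replacing $v_i$ with $b(T)$.
The $n$ children tile $T$ and have equal volumes. A \emph{chain} is a sequence of simplices, each a
child of the preceding one. We write $\mu_T(K)=\vol(K\cap T)/\vol(T)$ for the fraction of $T$
occupied by a measurable set $K$.

Fix a regular simplex $S\subset\R^d$ with unit edges and vertices $q_0,\dots,q_d$. A \emph{cell} of
depth $k$ is a simplex reached from $S$ by a chain of $k$ steps. A \emph{nested system} starts with
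the single \emph{leaf} $S$ and performs finitely many \emph{splits}, each replacing a leaf by its
children. In particular, all split points in this paper are barycenters. The \emph{size} of the system
is its number of splits, and its \emph{depth} is the largest depth of a leaf. The $s$-stage
\emph{uniform subdivision} is the system whose leaves are all the cells of depth $s$.

The embedding $\phi$ has one feature per vertex of the system. The vector $\phi(x)$ lists the
barycentric coordinates of $x$ in a leaf containing it, and is zero elsewhere. For a real weight
vector $w$, the function $g(x)=w\cdot\phi(x)$ is thus continuous, affine on each leaf, and equal at
each vertex to the weight of that vertex. Its decision region is
\[
\tilde P=\{x\in S: g(x)\ge0\}.
\]
Let $B_\eps(x)$ be the closed Euclidean ball of radius $\eps$ about $x$, and let
$X^{(-\eps)}=\{x:B_\eps(x)\subseteq X\}$. The following is the guarantee of \citet{GKKNP20}.

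\begin{definition}\label{def:approx}
The region $\tilde P$ is an \emph{$\eps$-approximation} of a convex body $P\subseteq S$ if
\begin{enumerate}
\item $\vol(\tilde P\setminus P)<\eps\vol(S)$, and
\item $\tilde P^{(-\eps)}\subseteq P\subseteq\tilde P$.
\end{enumerate}
\end{definition}

\subsection{The effect of a split}\label{sec:split}

For a simplex $T$, put $u_i=v_i-b(T)$ and $M(T)=\sum_iu_iu_i^\top$. This matrix is positive
definite. Writing $M=M(T)$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, define
\[
W_1(T)=2\tr M=2\sum_i\sigma_i,\qquad
W_2(T)=4\bigl((\tr M)^2-\tr(M^2)\bigr)=8\sum_{i<j}\sigma_i\sigma_j .
\]
Since $M(S)=\frac12I$, we have $W_1(S)=d$ and $W_2(S)=d(d-1)$. The first potential controls the
length of a simplex, and the second its thickness.

\begin{lemma}\label{lem:W}
For every simplex $T$ and $m\in\{1,2\}$:
\begin{enumerate}
\item[(a)] $\frac1n\sum_iW_m(T^i)=\bigl(1-\frac{m(n+1)}{n^2}\bigr)W_m(T)\le e^{-m/n}W_m(T)$.
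\item[(b)] $n^{-2m}W_m(T)\le W_m(T^i)\le W_m(T)$ for every $i$.
\item[(c)] $\diam(T)\le W_1(T)^{1/2}$, and there is a unit vector $\xi$ such that the orthogonal
projection of $T$ onto $\xi^\perp$ has diameter at most $W_2(T)^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c=1+1/n$ and $t=\tr M$. Since $b(T^i)=b(T)-u_i/n$, we have $M(T^i)=M-cu_iu_i^\top$. Hence
\[
W_1(T^i)=W_1(T)-2c\|u_i\|^2,\qquad
W_2(T^i)=W_2(T)-8c\bigl(t\|u_i\|^2-u_i^\top Mu_i\bigr).
\]
Part (a) follows from $\sum_i\|u_i\|^2=t$ and $\sum_iu_i^\top Mu_i=\tr(M^2)$.

As $u_i=-\sum_{j\ne i}u_j$, the Cauchy--Schwarz inequality gives
$u_iu_i^\top\preceq d(M-u_iu_i^\top)$, that is, $u_iu_i^\top\preceq(1-1/n)M$. Therefore
$n^{-2}M\preceq M(T^i)\preceq M$. The same inequalities hold for the ordered eigenvalues, which
gives (b).

For any orthogonal projection $\Pi$ and $i\ne j$,
\[
\|\Pi(v_i-v_j)\|^2\le2\|\Pi u_i\|^2+2\|\Pi u_j\|^2\le2\tr(\Pi M).
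\]
Taking $\Pi=I$ gives the first claim of (c). For the second, let $\xi$ be an eigenvector for
$\sigma_1$. The fourth power of the projected diameter is then at most
$4(t-\sigma_1)^2\le4(t^2-\sigma_1t)\le W_2(T)$.
\end{proof}

\begin{lemma}\label{lem:jensen}
Let $f:\R^d\to\R$ be convex, and let $J(T)=\frac1n\sum_if(v_i)-f(b(T))\ge0$. Then
$\frac1n\sum_iJ(T^i)\le(1-\frac1n)J(T)$.
\end{lemma}

\begin{proof}
Let $\bar f$ be the mean of $f$ over the vertices of $T$. The corresponding means for the children
average to $(1-\frac1n)\bar f+\frac1nf(b(T))$. The points $b(T^i)$ average to $b(T)$, so
$\frac1n\sum_if(b(T^i))\ge f(b(T))$. Subtracting gives the claim.
\end{proof}

\section{Approximating a convex body}\label{sec:approx}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $n=d+1$ and $0<\eps<1$. There is a nested system, depending only on $d$ and $\eps$,
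of depth at most
\[
\Bigl(\frac{d^2}2+6d+7\Bigr)\ln\frac{10}\eps+7n^2\ln n
\]
and size at most $n^{O(n\ln n)}\eps^{-2n\ln n}$, in which every convex body $P\subseteq S$ has an
$\eps$-approximation with weights in $\{-1,0,1\}$.
\end{theorem}

We treat the two items of Definition~\ref{def:approx} separately. A shallow uniform subdivision
takes care of the volume (Section~\ref{sec:vol}). For the second item we need a cell inside every
small ball, and each such cell costs only one chain (Section~\ref{sec:ball}). The two are combined
in Section~\ref{sec:construct}.

\subsection{The excess volume}\label{sec:vol}

\begin{lemma}\label{lem:vol}
Let $s_0=\lceil n\ln(12n^3/\eps^2)\rceil$, let $P\subseteq S$ be a convex body, and let $Z$ be the
union of the cells of depth $s_0$ that meet $P$. Then $\vol(Z\setminus P)<\eps\vol(S)$.
\end{lemma}

\begin{proof}
Let $h(x)$ be the distance from $x$ to $P$, let $\eta=\eps/(6n^2)$, and define $J$ using the convex
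function $f=\max\{h-\eta,0\}$. Since $0\le f\le1$ on $S$, we have $J(S)\le1$. We claim that every
simplex $T$ meeting $P$ satisfies
\begin{equation}\label{eq:far}
\mu_T(\{h>2\eta\})\le nJ(T)/\eta .
\end{equation}
Suppose first that $h(b(T))\le\eta$. Then $J(T)=\frac1n\sum_if(v_i)$, which by convexity is at least
the mean of $f$ over $T$, and \eqref{eq:far} follows from Markov's inequality. Otherwise, take an
affine function $\ell\le h-\eta$ with equality at $b(T)$. Then $\ell\le f$ and
$J(T)=\frac1n\sum_i(f-\ell)(v_i)$. We have $\ell\le-\eta$ on $P\cap T$, and hence at some vertex
of $T$. So $J(T)\ge\eta/n$, and \eqref{eq:far} holds again.

Summing \eqref{eq:far} over the cells forming $Z$ and applying Lemma~\ref{lem:jensen} repeatedly,
we obtain
\[
\vol(Z\cap\{h>2\eta\})\le\frac n\eta\,e^{-s_0/n}\vol(S)\le\frac\eps2\vol(S).
\]
It remains to bound the shell $S\cap\{0<h\le2\eta\}$. For $t>0$, the set $S\cap\{h=t\}$ lies on the
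boundary of the convex body $S\cap\{h\le t\}\subseteq S$, so its area is at most $\surf(S)$. The
inradius of $S$ is $1/\sqrt{2dn}$, and so $\surf(S)=d\sqrt{2dn}\,\vol(S)<\frac32n^2\vol(S)$.
Since $\|\nabla h\|=1$ outside $P$, the coarea formula shows that the shell has volume less than
$3n^2\eta\vol(S)=\frac\eps2\vol(S)$.
\end{proof}

\subsection{A cell in every ball}\label{sec:ball}

We will use two rules for choosing a child. The first derandomizes Lemma~\ref{lem:W}, in the manner
of the method of conditional expectations, while staying in contact with a target set.

\begin{lemma}\label{lem:descent}
Let $\mu_T(K)>0$ and $m\in\{1,2\}$. There is a chain $T=T_0,T_1,\dots$ such that, for every $k$,
we have $\mu_{T_k}(K)>0$ and
\[
W_m(T_k)\le\frac{W_m(T_k)}{\mu_{T_k}(K)}\le e^{-mk/n}\,\frac{W_m(T)}{\mu_T(K)} .
\]
\end{lemma}

\begin{proof}
The numbers $\mu_{T^i}(K)$ average to $\mu_T(K)$. By Lemma~\ref{lem:W}(a), some child therefore has
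$W_m(T^i)\le e^{-m/n}W_m(T)\,\mu_{T^i}(K)/\mu_T(K)$. The left side is positive, so
$\mu_{T^i}(K)>0$. Now repeat the argument with this child.
\end{proof}

The second rule holds some vertices fixed and replaces the others in rotation.

\begin{lemma}\label{lem:half}
Let $H$ be a closed halfspace with $\mu_T(H)\ge\mu>0$. There is a chain from $T$ to a simplex
contained in $H$ with at most $\frac{n+1}2\ln\frac1\mu+2n^2\ln n$ steps.
\end{lemma}

\begin{proof}
Write $H=\{\ell\le1\}$, where $\ell$ is affine and $\min_T\ell=0$. Order the vertices so that
$0=\ell(v_0)\le\dots\le\ell(v_d)$, and put $c_i=\max\{\ell(v_i),\frac12\}$. The barycentric
coordinates of any point of $T\cap H$ satisfy $\sum_{i\ge1}c_i\alpha_i\le\frac32$. Hence
$\mu\le\prod_{i\ge1}\frac3{2c_i}$. As $c_0=\frac12$, this gives
\begin{equation}\label{eq:scales}
\sum_{k=1}^d(n-k)\ln\frac{c_k}{c_{k-1}}=\sum_{i=1}^d\ln\frac{c_i}{c_0}\le\ln\frac1\mu+d\ln3 .
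\end{equation}

The chain is built in rounds $k=d,d-1,\dots,1$. At the start of round $k$, the current simplex has
$v_0,\dots,v_k$ among its vertices, and $\ell\le2c_k$ on it. This is true for $k=d$. During the round
we keep $v_0,\dots,v_{k-1}$ and place the other $N=n-k$ vertices in a queue. Each step removes the
vertex at the front of the queue, and appends the barycenter that replaces it.

Let $r_{1-N},\dots,r_0$ be the values of $\ell-c_{k-1}$ on the initial queue, and let $r_j$ be its
value at the $j$-th new vertex. Since $\ell\le c_{k-1}$ at the kept vertices,
\[
r_j\le\frac1n\sum_{i=1}^Nr_{j-i}\qquad(j\ge1).
\]
Set $\gamma=\frac1N\ln(1+2k/n)$. By convexity of the exponential,
\[
\sum_{i=1}^Ne^{i\gamma}\le\sum_{i=1}^N\Bigl(1+\frac iN\cdot\frac{2k}n\Bigr)=N+\frac{(N+1)k}n\le n .
\]
It follows by induction that $r_j\le2c_ke^{-\gamma j}$ for all $j\ge1-N$. So after
$\lceil\gamma^{-1}\ln(2c_k/c_{k-1})\rceil+N-1$ steps we have $\ell\le2c_{k-1}$ at every vertex, and
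the round ends. After round $1$ we have $\ell\le1$, as required.

To count the steps, we use $1/\ln(1+x)\le1/x+1/2$ to obtain
\[
\frac1\gamma\le\frac{(n-k)(n+k)}{2k}\le\min\Bigl\{\frac{n+1}2(n-k),\ \frac{n^2}{2k}\Bigr\}.
\]
Thus round $k$ has at most $\frac{n+1}2(n-k)\ln\frac{c_k}{c_{k-1}}+\frac{n^2\ln2}{2k}+(n-k)$ steps.
By \eqref{eq:scales}, the total is at most
\[
\frac{n+1}2\ln\frac1\mu+\frac{n^2}2\bigl(\ln3+(1+\ln d)\ln2+1\bigr)
\le\frac{n+1}2\ln\frac1\mu+2n^2\ln n .\qedhere
\]
\end{proof}

We also need a lower bound on the volume of a slab that passes well inside a simplex.

\begin{lemma}\label{lem:slab}
Suppose that all barycentric coordinates of $z\in T$ are at least $n^{-2}$. Let $\ell$ be affine with
$0<\max_T\ell-\min_T\ell\le1$, and let $0<\delta\le1$. Then
$\mu_T(\{|\ell-\ell(z)|\le\delta\})\ge\delta n^{-2d}$.
\end{lemma}

\begin{proof}
Let $\ell$ be smallest at $v_0$ and largest at $v_1$, and put
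$\theta_i=\frac{\ell(v_i)-\ell(v_0)}{\ell(v_1)-\ell(v_0)}\in[0,1]$. Write points as
$z+\sum_{i=1}^dt_i(v_i-v_0)$, and let $\tau=\sum_{i=1}^d\theta_it_i$. Since $\theta_1=1$, the simplex
$T$ has volume $1/d!$ in the coordinates $(\tau,t_2,\dots,t_d)$. In the same coordinates, the region
\[
\tau,t_2,\dots,t_d\ge0,\qquad\tau/\delta+t_2+\dots+t_d\le n^{-2}
\]
has volume $\delta n^{-2d}/d!$. Its points satisfy $-n^{-2}\le t_1\le\tau$ and
$\sum_it_i\le n^{-2}$, so they lie in $T$. They also satisfy $0\le\ell-\ell(z)\le\tau\le\delta$.
\end{proof}

We can now prove the central lemma. Either of the first two phases in its proof may take about
$\frac12d^2\ln(1/\delta)$ steps. However, a long first phase increases the fraction of the cell
occupied by the target, and this shortens the second phase by a matching amount.

\begin{lemma}\label{lem:ball}
For every $x\in S$ and $0<\delta<1$, the ball $B_{4\delta}(x)$ contains a cell of depth at most
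\[
\Bigl(\frac{d^2}2+6d+7\Bigr)\ln\frac1\delta+6n^2\ln n .
\]
\end{lemma}

\begin{proof}
\emph{Phase 1: making the cell thin.}
Let $K=B_\delta(x)$. It contains $x+\delta(S-x)\subseteq S$, so $\mu_S(K)\ge\delta^d$. Follow the
chain of Lemma~\ref{lem:descent} from $S$ with $m=2$, and stop at the first cell $T$ with
$W_2(T)\le\delta^4$. Let $s_1$ be its depth, and let $\mu=\mu_T(K)>0$. Since $W_2(S)\ge2$ we have
$s_1\ge1$, and Lemma~\ref{lem:W}(b) gives $W_2(T)\ge\delta^4/n^4$. Therefore
$\delta^4/(n^4\mu)\le e^{-2s_1/n}n^2\delta^{-d}$, and so
\begin{equation}\label{eq:s1}
s_1\le\frac n2\ln\frac{n^6\mu}{\delta^{d+4}}\le\frac{n+1}2\ln\frac{n^6\mu}{\delta^{d+4}} .
\end{equation}
Take $\xi$ from Lemma~\ref{lem:W}(c) and put $\ell(y)=\langle\xi,y-x\rangle$, choosing the sign of
$\xi$ so that $\ell(b(T))\ge0$. The projection of $T$ onto $\xi^\perp$ has diameter at most $\delta$,
and $T$ meets $K$. So this projection lies within $2\delta$ of the projection of $x$, and the slab
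$K'=\{|\ell|\le2\delta\}$ satisfies
\begin{equation}\label{eq:slab}
T\cap K'\subseteq B_{3\delta}(x).
\end{equation}

\emph{Phase 2: moving along the axis.}
Apply Lemma~\ref{lem:half} to $T$ and the halfspace $\{\ell\le\delta\}\supseteq K$. The number $s_2$
of steps in the resulting chain satisfies
\begin{equation}\label{eq:s2}
s_2\le\frac{n+1}2\ln\frac1\mu+2n^2\ln n .
\end{equation}
If $\ell(b(T))\le\delta$, set $U=T$ and $z=b(T)$. Otherwise the chain contains a cell $U$ followed by
a child $U^i$ with $\ell(b(U))>\delta\ge\ell(b(U^i))$, and we let $z$ be the point between these two
barycenters at which $\ell=\delta$. The coordinates of $b(U^i)$ in $U$ are $n^{-2}$ and
$n^{-1}+n^{-2}$. So in either case $|\ell(z)|\le\delta$, and all coordinates of $z$ in $U$ are at
least $n^{-2}$. Lemma~\ref{lem:slab} gives $\mu_U(K')\ge\delta n^{-2d}$.

\emph{Phase 3: making the cell short.}
By Lemma~\ref{lem:W}(b), $W_1(U)\le W_1(S)<n$. Follow the chain of Lemma~\ref{lem:descent} from $U$,
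with $m=1$ and target $K'$, for
\begin{equation}\label{eq:s3}
s_3=\bigl\lceil n\ln(n^{2d+1}\delta^{-3})\bigr\rceil\le3n\ln\frac1\delta+2n^2\ln n
\end{equation}
steps. The final cell has $W_1\le\delta^2$, and hence diameter at most $\delta$. It lies in $T$ and
meets $K'$, so by \eqref{eq:slab} it is contained in $B_{4\delta}(x)$.

When we add \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}, the terms in $\mu$ cancel. The depth is
therefore at most
\[
\Bigl(\frac{(d+2)(d+4)}2+3(d+1)\Bigr)\ln\frac1\delta+\bigl(3(n+1)+4n^2\bigr)\ln n,
\]
which is within the stated bound.
\end{proof}

\subsection{The construction}\label{sec:construct}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\eps/10$, and let $D$ be the depth bound of Lemma~\ref{lem:ball} for this $\delta$. The
number $s_0$ of Lemma~\ref{lem:vol} satisfies $s_0\le2n\ln(10/\eps)+3n\ln n\le D$. Let $X$ be a
maximal $\delta$-separated subset of $S$; comparing volumes of balls gives $|X|\le(3/\delta)^d$.
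For each $x\in X$, choose a cell $T_x\subseteq B_{4\delta}(x)$ of depth at most $D$. Let $\mathcal B$
be the system that splits all cells of depth less than $s_0$, and all proper ancestors of the cells
$T_x$. Our system is obtained by splitting each leaf of $\mathcal B$ once more.

Its depth is at most $D+1$. The size $L$ of $\mathcal B$ satisfies
\[
L\le n^{s_0}+D|X|\le n\,(12n^3/\eps^2)^{n\ln n}+D\,(30/\eps)^d,
\]
and the last stage adds $dL+1$ splits. Since $D=O(n^2\ln n/\eps)$ and $d+1\le2n\ln n$, the size is
as claimed.

Given $P$, assign weight $0$ to all vertices of $\mathcal B$. Assign weight $1$ to the barycenter of
each leaf of $\mathcal B$ that meets $P$, and weight $-1$ to the barycenters of the other leaves.
Then $g$ vanishes on the boundary of each leaf of $\mathcal B$, and in its interior has the sign of
the weight at its barycenter. So $S\setminus\tilde P$ is the union of the interiors of the leaves of
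$\mathcal B$ that miss $P$. In particular, $P\subseteq\tilde P$. Every leaf of $\mathcal B$ lies in a
cell of depth $s_0$, so up to a null set $\tilde P$ is contained in the set $Z$ of
Lemma~\ref{lem:vol}. This proves the first item of Definition~\ref{def:approx}.

For the second item, suppose that $B_\eps(p)\subseteq\tilde P$ with $p\notin P$. Choose a unit vector
$u$ with $\langle u,y-p\rangle<0$ for all $y\in P$, and let $p'=p+\frac\eps2u$. The ball
$B_{\eps/2}(p')$ misses $P$ and lies in $\tilde P\subseteq S$. Some $x\in X$ is within $\delta$ of
$p'$, and then $T_x\subseteq B_{5\delta}(p')=B_{\eps/2}(p')$. Hence this ball contains a leaf of
$\mathcal B$ that misses $P$. The interior of that leaf is outside $\tilde P$, a contradiction.
\end{proof}

The argument applies equally to any refinement of $\mathcal B$, so the uniform subdivision attains
the same depth bound. Nor does the result depend on how ties at $g=0$ are classified: adding a small
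enough positive constant to all weights makes $g$ positive on $P$ and preserves both items.

\section{Lower bounds}\label{sec:lower}

We now show that the depth in Theorem~\ref{thm:main} is forced by the second item of
Definition~\ref{def:approx} (Section~\ref{sec:lowdepth}), and that an exponent of order $d\ln d$ in
the size is forced by the first item together with $P\subseteq\tilde P$ (Section~\ref{sec:lowsize}).

In this section we place the origin at $b(S)$. Let $\alpha_0,\dots,\alpha_d$ be the barycentric
coordinates with respect to $S$, and define the linear functions
\[
\psi=\alpha_0+\alpha_1-2\alpha_2,\qquad\chi=\alpha_2-\alpha_0 .
\]
For $0<a<1$ and $a'>0$, define the \emph{wedge}
\[
P(a,a')=\{x\in S:\psi(x)\ge a,\ \chi(x)\le a'\}.
\]
Both inequalities are strict at $q_0$ and $q_1$. So a wedge is a convex body of diameter $1$, as the
theorem of \citet{GKKNP20} assumes. Both proofs use the following observation. If $g$ is affine on
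the segment $[0,z]$, and $g(y)\ge0$ at a point $y\ne0$ of this segment, then
\begin{equation}\label{eq:ray}
g\ge0\text{ on }[0,y]\ \text{ if }g(0)\ge0,\qquad
g\ge0\text{ on }[y,z]\ \text{ if }g(0)<0 .
\end{equation}

\subsection{Depth}\label{sec:lowdepth}

\begin{theorem}\label{thm:depth}
Let $0<\eps<1/(60n)$ and $P=P(14\eps,28\eps)$. Every nested system that has a decision region with
$\tilde P^{(-\eps)}\subseteq P\subseteq\tilde P$ has depth greater than
\[
\frac{d(d+1)}2\,\ln\frac1{60n\eps}.
\]
\end{theorem}

Before proving the theorem, we bound how fast new vertices can approach the origin.

\begin{lemma}\label{lem:star}
Consider a nested system of depth $s$, and let $t=\frac45e^{-2s/(dn)}$. For every $z\in tS$, the
segment $[0,z]$ lies in a single leaf.
\end{lemma}

\begin{proof}
This is clear for $s=0$, so let $s\ge1$. Take a leaf containing $z$, and let $S^i$ be the child of
$S$ from which it descends. The function $\ell=1-n\alpha_i$ is $0$ at the origin and $1$ at the other
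vertices of $S^i$, and $\ell(z)\le t$. Define
\[
a_{1-d}=\dots=a_0=1,\qquad a_j=\frac1n\sum_{k=1}^da_{j-k}\quad(j\ge1).
\]
This sequence is non-increasing, since $a_1<1$ and $a_{j+1}-a_j=(a_j-a_{j-d})/n$ for $j\ge1$.

We claim that for any cell $j$ steps below $S^i$, the values of $\ell$ at its vertices, sorted
increasingly, are termwise at least $(0,a_j,a_{j-1},\dots,a_{j-d+1})$. This holds for $j=0$. If it
holds for some cell, then $\ell\ge a_{j+1}$ at its barycenter. Whichever vertex is removed, the
remaining sorted values are at least $(0,a_j,\dots,a_{j-d+2})$. Adding the barycenter gives the claim
for the child.

Consequently, $\ell\ge a_{s-1}$ at every vertex of our leaf other than the origin. Let
$\rho=e^{-2/(dn)}$. Then $\sum_{k=1}^d\rho^{-k}\ge\sum_{k=1}^d(1+\frac{2k}{dn})=n$, and induction
gives $a_j\ge\rho^{j+d-1}$. As $2(d-2)/(dn)\le\frac15$ for every integer $d\ge2$, we obtain
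$a_{s-1}\ge e^{-1/5}\rho^s>t\ge\ell(z)$. So the origin must be a vertex of the leaf.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Suppose the depth is at most the stated bound. Then $t\ge48n\eps$ in Lemma~\ref{lem:star}. Let
\[
c=7\eps\,(-4q_0+5q_1-q_2),\qquad B=B_{2\eps}(c).
\]
We have $\psi(c)=\chi(c)=21\eps$ and $\alpha_i(c)\ge\frac1n-28\eps$ for all $i$. Since
$\|x-y\|^2=\frac12\sum_i(\alpha_i(x)-\alpha_i(y))^2$, the functions $\psi$, $\chi$ and $\alpha_i$ are
Lipschitz with constants $\sqrt{12}$, $2$ and $\sqrt2$. Hence on $B$,
\[
\psi\ge14\eps,\qquad\chi\le28\eps,\qquad\alpha_i\ge\tfrac1n-31\eps .
\]
The set $tS$ is defined by the inequalities $\alpha_i\ge(1-t)/n$, so it contains both $B$ and
$\frac32B$. It follows that $B\subseteq P\subseteq\tilde P$, and that $g$ is affine on
$[0,\frac32y]$ for every $y\in B$.

By \eqref{eq:ray}, $\tilde P$ contains $\frac12B$ or $\frac32B$. Both balls have radius at least
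$\eps$, so $\tilde P^{(-\eps)}$ contains $\frac12c$ or $\frac32c$. But $\psi(\frac12c)<14\eps$ and
$\chi(\frac32c)>28\eps$, so neither point is in $P$, a contradiction.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:depth} give the following, with absolute implied
constants.

\begin{corollary}
For $d\ge2$ and $0<\eps<1$, the least depth that suffices to $\eps$-approximate every convex body
in $S$ is
\[
\Bigl(\frac{d^2}2+O(d)\Bigr)\ln\frac1\eps\ \pm\ O(d^2\ln d).
\]
\end{corollary}

\subsection{Size}\label{sec:lowsize}

\begin{theorem}\label{thm:size}
Fix $d\ge2$ and $0<\beta<\beta_d$, where $\beta_d=\ln d/\ln(1+1/d)$; for example, $\beta=d\ln d$.
For every sufficiently small $\eps$ there is a wedge $P$ with the following property. Every nested
system that has a decision region with $P\subseteq\tilde P$ and
$\vol(\tilde P\setminus P)<\eps\vol(S)$ has size at least $\eps^{-\beta}$.
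\end{theorem}

\begin{proof}
We first find a cell $T^*$ that has the origin as a vertex, and has $\psi>0$ and $\chi>0$ at all its
other vertices. Start from the child $S^0$, with vertices $0,q_1,\dots,q_d$, and note that $\chi>0$ in
its interior. Keep $0$ and $q_1$, and replace the other $d-1$ vertices in rotation. The offsets of
the new vertices from $q_1/2$ satisfy $z_j=\frac1n\sum_{k=1}^{d-1}z_{j-k}$, and so tend to zero.
Since $\psi(q_1/2)=\frac12$, eventually all $d-1$ rotating vertices are interior to $S^0$ and have
$\psi>0$. Replacing $q_1$ then gives $T^*$. For some $\Gamma\ge1$ depending only on $d$, we therefore
have
\[
0\le\psi/\Gamma\le\chi\le\Gamma\psi\qquad\text{on }T^* .
\]
Below, $c_1$ and $c_2$ are positive constants depending only on $d$.

Let $j\ge1$. Exactly $d^j$ of the cells $j$ steps below $T^*$ have the origin as a vertex. Since
$\psi\ge0$ on $T^*$, passing to a child divides the maximum of $\psi$ by at most $n$. So the maxima
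of $\psi$ on these cells lie between $n^{-j}\max_{T^*}\psi$ and $1$. By the pigeonhole principle,
there are $r\in(0,1]$ and a family $\mathcal F$ of at least $c_1d^j/j$ of them with
$r\le\max_T\psi\le2r$ for all $T\in\mathcal F$. Set
\[
a=\frac r{3\Gamma^2},\qquad\kappa=\frac1{7\Gamma^2},\qquad P=P(a,\Gamma a).
\]

Let $T\in\mathcal F$ and $E=\{x\in T:\psi(x)\ge r/2\}$. The set $E$ contains the copy of $T$ scaled
by $\frac12$ about a vertex maximizing $\psi$, so $\vol(E)\ge2^{-d}\vol(T)$. On $E$ we have
$\chi\ge r/(2\Gamma)>\Gamma a$, and on $\kappa E\subseteq T$ we have $\psi\le2\kappa r<a$. Thus both
sets miss $P$. On the other hand, for each $x\in E$ the segment $[\kappa x,x]$ has a point with
$\psi=a$, and this point belongs to $P$. If $g$ is affine on $T$, then \eqref{eq:ray} shows that
$\tilde P$ contains $\kappa E$ or $E$, and so
\[
\vol\bigl(T\cap(\tilde P\setminus P)\bigr)\ge(\kappa/2)^d\,n^{-j}\vol(T^*).
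\]

A cell that the system does not split lies in a leaf, and so $g$ is affine on it. If the size is less
than $|\mathcal F|/2$, this applies to at least half of $\mathcal F$, and hence
\[
\vol(\tilde P\setminus P)\ge\frac{c_2}j\Bigl(\frac dn\Bigr)^j\vol(S).
\]
Finally, fix $\beta'\in(\beta,\beta_d)$ and take $j=\lceil\beta'\ln(1/\eps)/\ln d\rceil$. Then
$d^j\ge\eps^{-\beta'}$ and $(d/n)^j\ge(d/n)\,\eps^{\beta'/\beta_d}$. For small $\eps$, the volume
above exceeds $\eps\vol(S)$. So the size is at least $|\mathcal F|/2$, which for small $\eps$ is at
least $\eps^{-\beta}$.
\end{proof}

\section{Discussion and future work}

We have determined the depth that a nested barycentric system needs in order to approximate convex
bodies, up to a factor $1+O(1/d)$ as $\eps\to0$. To this accuracy, adapting the system to the body
gives no worst-case advantage over the uniform subdivision. We have also shown that the optimal
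number of features is $\eps^{-\Theta(d\ln d)}$ for small $\eps$.

Two gaps remain. The coefficient of $\ln(1/\eps)$ in the depth lies between $\frac12d^2+\frac12d$ and
$\frac12d^2+6d+7$, and the exponent of the size lies between $\beta_d$ and $2(d+1)\ln(d+1)$. Our lower
bounds also rely on every split point being a barycenter. It would be interesting to find the
corresponding bounds for freely chosen split points, such as those of the data-dependent heuristic
of \citet{GKKNP20}.

\begin{thebibliography}{9}

\bibitem[B\'ar\'any et~al.(1996)]{BBC96}
I.~B\'ar\'any, A.~F. Beardon and T.~K. Carne.
Barycentric subdivision of triangles and semigroups of M\"obius maps.
\emph{Mathematika} 43, 1996.

\bibitem[Diaconis and Miclo(2011)]{DM11}
P.~Diaconis and L.~Miclo.
On barycentric subdivision.
\emph{Combinatorics, Probability and Computing} 20, 2011. See also arXiv:1007.3385.

\bibitem[Dudley(1974)]{Dudley74}
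R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{Journal of Approximation Theory} 10:227--236, 1974.

\bibitem[Gottlieb et~al.(2020)]{GKKNP20}
L.~Gottlieb, E.~Kaufman, A.~Kontorovich, G.~Nivasch and O.~Pele.
Nested barycentric coordinate system as an explicit feature map.
arXiv:2002.01999, 2020.

\bibitem[Gottlieb et~al.(2021)]{GKKNP21}
L.~Gottlieb, E.~Kaufman, A.~Kontorovich, G.~Nivasch and O.~Pele.
Nested barycentric coordinate system as an explicit feature map.
In \emph{AISTATS}, PMLR 130:766--774, 2021.

\bibitem[Gottlieb et~al.(2024)]{GKKNP24}
L.~Gottlieb, E.~Kaufman, A.~Kontorovich, G.~Nivasch and O.~Pele.
Nested barycentric coordinate system as an explicit feature map for polyhedra approximation and
learning tasks.
\emph{Machine Learning}, 2024. doi:10.1007/s10994-024-06596-x.

\bibitem[Grinfeld et~al.(2015)]{GVW15}
M.~Grinfeld, S.~Volkov and A.~R. Wade.
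Convergence in a multidimensional randomized Keynesian beauty contest.
\emph{Advances in Applied Probability} 47, 2015. arXiv:1301.0887.

\bibitem[Tinarrage(2026)]{Tinarrage26}
R.~Tinarrage.
Sharp approximate Carath\'eodory theorem and application to iterated Delaunay refinement.
arXiv:2606.25854, 2026.

\bibitem[Volkov(2013)]{Volkov13}
S.~Volkov.
Random geometric subdivisions.
\emph{Random Structures \& Algorithms} 43, 2013. arXiv:1112.0932.

\end{thebibliography}

\end{document}
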